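# How Long Multiplicative SGD Follows Its SDE: Order-One Strong Approximation on the Optimal Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Hu, Xiong, Huan and Zhu proved that Multiplicative SGD (M-SGD) with Gaussian noise and learning rate $\eta$ stays within $O(\eta)$ of a stochastic differential equation (SDE) for $O(1/\eta)$ steps. On a manifold of minimizers, however, the noise needs about $b/\eta^2$ steps to move the parameter, where $b$ is the batch size. In this work we extend the strong approximation to that time scale with no loss in the rate. We assume that gradient flow reaches a basin where the Polyak–Łojasiewicz inequality holds, and that the training loss has $2+\beta$ derivatives, $0<\beta\le2$. We show that 1) the maximal path-wise error is $O(\eta)$ in every $L^p$ for $O(\eta^{-1}(b/\eta)^{\beta/2})$ steps, with constants independent of the dimension, the sample size and the batch size; 2) this horizon is optimal for every $\beta$, whichever coupling is used, and infinite smoothness does not extend it beyond $b/\eta^2$. As an application, we couple vanilla SGD with its limiting diffusion on the manifold of minimizers with error $O(\sqrt\eta\log(1/\eta))$, which is optimal up to the logarithm.

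## 1 Introduction

SDEs are widely used to explain how the noise of Stochastic Gradient Descent (SGD) selects among the many minimizers of an over-parameterized model. Such an explanation applies to the algorithm only for as long as the SDE approximates it. Since the selection is slow, the length of this period matters.

Most approximation theorems cover $T/\eta$ steps with $T$ fixed. This is the case for the weak approximation of [14] and the Wasserstein bounds for nonconvex online M-SGD in [2]. Building on [3], Wu et al. [19, Theorem 3] proved that M-SGD-Gaussian and the SDE are close path by path:
$$\mathbb E|\theta_k-\Theta_{k\eta}|^2\le C(T)\,\eta^2,\qquad 0\le k\le T/\eta .\tag{1}$$
For non-Gaussian noise and a fixed batch size, [7] obtained the strong error $O(\sqrt\eta\log(1/\eta))$ on the same horizon. The constant in (1) grows at least exponentially in $T$, so the bound is empty after about $\eta^{-1}\log(1/\eta)$ steps.

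A second line of work treats long times. Weak approximations hold uniformly in time under strong convexity [6, 13], and [10] gives a strong Gaussian approximation for SGD centered at an optimizer. For a manifold of minimizers, Li, Wang and Arora [15] used Katzenberger's theorem [9] to show that SGD converges in law to a *slow SDE* on the scale of $\eta^{-2}$ steps. Gu et al. [8] obtained the weak rate $\tilde O(\eta^{1/4})$ for this limit. Path-wise estimates for related reductions between continuous processes appear in [1, 4]. We know of no published order-one strong approximation of the algorithm on this scale when the minimizers are not isolated.

We prove such an approximation and determine how long it lasts. Our contributions are the following.

**Result I** - The rate in (1) persists for $Tb/\eta^2$ steps when the loss has Lipschitz third derivatives and gradient flow reaches a Polyak–Łojasiewicz (PL) basin. With $2+\beta$ derivatives, it persists for $T\eta^{-1}(b/\eta)^{\beta/2}$ steps. The bound covers the maximum over the whole path and all moments. It requires neither convexity nor non-degenerate noise.

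**Result II** - The rate, the horizon and the exponential dependence on $T$ are optimal for every $\beta$. If either added assumption is removed, the horizon in (1) cannot be extended.

**Result III** - Vanilla SGD can be coupled with the SDE for $O(\eta^{-2})$ steps with error $O(\sqrt\eta\log(1/\eta))$. The same path-wise bound holds for the slow SDE, which improves the weak rate $\tilde O(\eta^{1/4})$ that [8] gives for SGD.

## 2 M-SGD and Its Loss Landscape

Let $\ell_1,\dots,\ell_N:\mathbb R^D\to\mathbb R$ be the losses, $L=\frac1N\sum_i\ell_i$ the training loss, and $\nabla\mathcal L=(\nabla\ell_1,\dots,\nabla\ell_N)$ the gradient matrix. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

**M-SGD** The iteration of [19] is $\theta_{k+1}=\theta_k-\eta\nabla\mathcal L(\theta_k)\mathcal W_{k+1}$, with i.i.d. multiplicative noises (M-Noises) $\mathcal W_k\in\mathbb R^N$. Let $b\ge1$. Any M-Noise with mean $\frac1N\mathbb 1$ and covariance at most $\frac1{bN}I$ can be written as
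$$\mathcal W_k=\tfrac1N\mathbb 1-\tfrac1{\sqrt{bN}}A\xi_k,\qquad \|A\|\le1,\quad \mathbb E\xi_k=0,\quad \mathrm{Var}[\xi_k]=I .$$
Set $\sigma=N^{-1/2}\nabla\mathcal L\,A$ and $\tau=\eta/b$. The iteration and its SDE are
$$\theta_{k+1}=\theta_k-\eta\nabla L(\theta_k)+\sqrt{\tau\eta}\,\sigma(\theta_k)\xi_{k+1},\tag{2}$$
$$d\Theta_t=-\nabla L(\Theta_t)\,dt+\sqrt\tau\,\sigma(\Theta_t)\,dW_t,\qquad\Theta_0=\theta_0 ,\tag{3}$$
where $\theta_0$ is deterministic.

*M-SGD-Gaussian* is the case $\xi_{k+1}=(W_{(k+1)\eta}-W_{k\eta})/\sqrt\eta$. It includes M-SGD-Fisher ($A=I$) and M-SGD-Cov ($AA^T=I-\frac1N\mathbb 1\mathbb 1^T$). Vanilla SGD, with or without replacement, corresponds to a bounded $\xi_k$.

**Assumption 1.** Every $\nabla\ell_i$ is bounded by $M$ and is $M$-Lipschitz.

This is the hypothesis of (1). It implies that $\nabla L$ and $\sigma$ are bounded by $M$ and are $M$-Lipschitz.

**Assumption 2. (PL basin)** There are $L_*\in\mathbb R$, $r,\mu>0$ and a connected component $U$ of $\{L<L_*+r\}$ on which
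$$L\ge L_*,\qquad |\nabla L|^2\ge2\mu(L-L_*).$$
At some time $t_0$, the gradient flow from $\theta_0$ lies in $U\cap\{L\le L_*+r/2\}$.

This holds whenever gradient flow converges to a compact manifold of local minimizers whose Hessian is non-degenerate in the normal directions, as in [8]. The noise need not vanish at the minimizers.

**Assumption 3. (Smoothness $2+\beta$)** If $0<\beta\le1$, then $\|\nabla^2L(x)-\nabla^2L(x')\|\le M|x-x'|^\beta$. If $1<\beta\le2$, then $\|\nabla^3L\|\le M$ and $\|\nabla^3L(x)-\nabla^3L(x')\|\le M|x-x'|^{\beta-1}$. For $\beta=0$ nothing is required.

Assumption 3 concerns only the average $L$, so $\sigma$ remains merely Lipschitz.

**Geometry of the basin** Define the height
$$h=\min\{L-L_*,r/2\}^{1/2}\ \text{ on }U,\qquad h=(r/2)^{1/2}\ \text{ outside }U.$$
Let $U_0=\{h<(r/2)^{1/2}\}$, $\Gamma=\{h=0\}$ and $\gamma=\min\{\beta,1\}$. Let $\Phi(x)$ be the limit of gradient flow from $x$. The next facts are essentially standard [17]. We prove them in Section A.1 to keep track of the constants.

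**Proposition 1. (Geometry of a PL basin)** *Under Assumptions 1–3 with $\beta>0$, there is $C=C(M,\mu,r,\beta)$ such that:*

1. *$h$ is $C$-Lipschitz and $|\nabla L|\le Ch$ on $\mathbb R^D$.*
2. *Gradient flow from $x\in U_0$ satisfies $h(x_t)\le e^{-\mu t}h(x)$. Its limit $a=\Phi(x)$ lies in $\Gamma$, and $|x-a|\le Ch(x)$.*
3. *The spectrum of $H_a=\nabla^2L(a)$ lies in $\{0\}\cup[\mu,M]$. The orthogonal projection $P_a$ onto $\ker H_a$ satisfies $|P_a(x-a)|\le Ch(x)^{1+\gamma}$.*

## 3 M-SGD-Gaussian Follows the SDE for $b/\eta^2$ Steps

This section presents Result I. Define the horizon
$$K=K_\beta(T)=\Big\lfloor \frac T\eta\Big(\frac b\eta\Big)^{\beta/2}\Big\rfloor .$$
Thus $K_0(T)$ is the horizon of (1), and $K_2(T)=\lfloor Tb/\eta^2\rfloor$.

**Theorem 1. (Long-time strong convergence between M-SGD-Gaussian and SDE)** *Let Assumptions 1–3 hold with $\beta\in(0,2]$, and let $p\ge2$. There are $C,\eta_0>0$, depending only on $p,\beta,M,\mu,r,t_0$, such that M-SGD-Gaussian satisfies*
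$$\Big\|\max_{0\le k\le K_\beta(T)}|\theta_k-\Theta_{k\eta}|\Big\|_p\le Ce^{CT}\eta\qquad\text{for all }\eta\le\eta_0,\ b\ge1,\ T\ge1 .\tag{4}$$

The proof is in Sections A.2 and A.3.

The difficulty is that the iterates stay at distance about $\sqrt\tau$ from $\Gamma$, where even a smooth loss can have curvature of order $-\sqrt\tau$. A Gronwall argument based on the smallest Hessian eigenvalue therefore stops at time $\tau^{-1/2}$, that is, after $\eta^{-3/2}$ steps for fixed $b$. But the leading part of this curvature is linear in the displacement from $\Gamma$, and so it averages out. We cancel it by adding an explicit corrector to the squared error. To linearize the error exactly, we differentiate along a family of processes that joins the SDE to the algorithm.

Two ingredients are classical. Correctors come from the perturbed test function method [12]. The separate treatment of the mean and the fluctuation of a local error follows Milstein's mean-square convergence theorem [16].

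## 4 The Horizon Cannot Be Extended

We now turn to Result II. The lower bound holds for every coupling, so it is a lower bound on the Wasserstein-1 distance at a single time. Let $R_\beta=\sqrt{\eta/b}$ for $\beta<2$, and $R_2=1$.

**Theorem 2. (Optimality of the horizon)** *For every $\beta\in[0,2]$ there are two losses on $\mathbb R^3$ and a point $\theta_0$ satisfying Assumptions 1–3, and constants $c,T_0,\eta_0>0$, with the following property. For M-SGD-Cov with $\eta\le\eta_0$, $b\ge1$, $T\ge T_0$ and $K=K_\beta(T)$, every coupling satisfies*
$$\mathbb E|\theta_K-\Theta_{K\eta}|\ge c\min\{e^{cT}\eta,\ R_\beta\}.\tag{5}$$
*The losses do not depend on $\eta$, $b$ or $T$. For $\beta=2$ they are $C^\infty$, with bounded derivatives of every positive order.*

The proof is in Section A.4.

Fix $b$ and let $\eta\to0$. Taking $T=T_0$ shows that order one is optimal. If $T\to\infty$, however slowly, the error divided by $\eta$ diverges. For smooth losses, (4) and (5) also locate the point where the approximation fails altogether. The error tends to zero up to a small multiple of $b\eta^{-2}\log(1/\eta)$ steps, and it can be bounded away from zero at a large multiple.

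The case $\beta=0$ shows that the horizon of (1) cannot be extended without Assumption 3. The remark in Section A.4 shows the same for Assumption 2.

## 5 The Long-Time Approximation of Vanilla SGD

This section presents Result III. Here $b$ and the law of $\xi_k$ are fixed, and the constants may depend on them.

**Theorem 3. (Bounded M-Noise)** *Let Assumptions 1–3 hold with $\beta\in(0,2]$, let $\xi_k$ be bounded, and let $p\ge2$. For all small $\eta$ there is a coupling of (2) and (3) such that*
$$\Big\|\max_{0\le k\le K_\beta(T)}|\theta_k-\Theta_{k\eta}|\Big\|_p\le Ce^{CT}\eta^{1-\beta/4}\log(1/\eta)\qquad\text{for all }T\ge1 .$$

**The slow SDE** Suppose also that $L$ is $C^\infty$ and $U$ is bounded. Then $\Gamma$ is a compact smooth manifold with tangent spaces $\ker H_a$ [17], and $\Phi$ is smooth on $U$ [5]. The equation
$$dY_s=\partial\Phi(Y_s)\sigma(Y_s)\,d\tilde W_s+\tfrac12\partial^2\Phi(Y_s)[\sigma\sigma^T(Y_s)]\,ds,\qquad Y_0=\Phi(\theta_0),\tag{6}$$
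defines a diffusion on $\Gamma$ that describes the implicit bias of SGD [9, 15].

**Corollary 1. (Path-wise rate for the slow SDE)** *In this setting, with $\beta=2$ and fixed $T\ge1$ and $p\ge2$, there is for all small $\eta$ a coupling such that*
$$\Big\|\max_{C\eta^{-1}\log(1/\eta)\le k\le Tb/\eta^2}|\theta_k-Y_{k\eta^2/b}|\Big\|_p\le C\sqrt\eta\,\log(1/\eta).$$
*In general the right side cannot be replaced by $o(\sqrt\eta)$.*

The proofs are in Sections A.5 and A.6.

## 6 Discussions and Conclusions

In a PL basin, the smoothness of the training loss determines the worst-case lifetime of the order-one strong approximation. It grows from $1/\eta$ steps for Lipschitz gradients to $b/\eta^2$ steps for Lipschitz third derivatives, and then stops growing. For smooth losses, the SDE therefore describes individual trajectories of M-SGD-Gaussian on the time scale at which the noise selects among minimizers.

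For non-Gaussian noise the picture is less complete. Corollary 1 is optimal up to a logarithm, but we do not claim that the rate in Theorem 3 is optimal for the SDE (3), and its constant may depend on $N$.

## A Proofs Omitted from the Main Text

We take $L_*=0$, $M\ge1$ and $\eta\le1/M$. In Sections A.1–A.3, the constants $C,c>0$ depend only on the parameters listed in Theorem 1, and on the bound for $\xi_k$ when it is not Gaussian.

For a random quantity, $X=O(\alpha)$ means $\|X\|_q\le C_q\alpha$ for every $q\ge2$. By Hölder's inequality, such bounds can be multiplied. The Burkholder–Davis–Gundy (BDG) inequalities in Euclidean space have dimension-free constants, and so does the Gaussian bound $\|\sigma\xi\|_q\le C_q|\sigma|$.

### A.1 Proof of Proposition 1

*Proof.* Gradient flow from $x\in U$ decreases $L$, so it stays in $U$ and satisfies $\frac d{dt}L\le-2\mu L$. While $L>0$, we also have $\frac d{dt}\sqrt L\le-\sqrt{\mu/2}\,|\nabla L|$. The trajectory thus has length at most $\sqrt{2L(x)/\mu}$. Its limit $a$ lies in $U$ and has $L(a)=0$, so $\nabla L(a)=0$. This proves part 2.

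It follows that $|\nabla L(x)|\le M|x-a|\le C\sqrt{L(x)}$ on $U$. Together with $|\nabla L|\le M$, this gives $|\nabla L|\le Ch$. It also bounds the gradient of $\sqrt{L+\delta}$ on $U$ uniformly in $\delta>0$, so $h$ is locally $C$-Lipschitz on $U$. Since $L=r$ on $\partial U$, the function $h$ is constant near every point outside $U$. Part 1 follows.

Let $v$ be a unit eigenvector of $H_a\succeq0$ with eigenvalue $\lambda$. The PL inequality at $a+tv$ gives $\lambda^2\ge\mu\lambda$ as $t\to0$. Finally, $P_aH_a=0$, and part 2 applied at $x_t$ gives $|x_t-a|\le Ce^{-\mu t}h(x)$. Hence
$$|P_a(x-a)|\le\int_0^\infty|P_a\nabla L(x_t)|\,dt\le C\int_0^\infty|x_t-a|^{1+\gamma}dt\le Ch(x)^{1+\gamma}.\qquad\square$$

### A.2 Proof of Theorem 1: first half

We first show how errors over a unit of time accumulate.

The only properties of $\sigma$ that we use are its bound and its Lipschitz constant. Mollification preserves both. For fixed $\eta$ and a fixed horizon, the solutions of (2) and (3) converge in $L^p$, uniformly in time, as the mollification is removed. We may therefore assume that $\sigma$ is smooth with bounded derivatives. Since $\nabla L\in C^{1,\gamma}$, the solution of (3) is then almost surely $C^1$ in its starting point, and its derivative solves the linearized equation [11, Section 4.6].

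Let $m=\lceil1/\eta\rceil$, so that $1\le m\eta\le2$. A *block* $(X_j(x))_{0\le j\le m}$ is one of the following, started at $x$:

- the iteration (2), with Gaussian or bounded noise;
- the solution of (3), observed at the times $j\eta$.

Let $\bar X_j(x)$ be the same block with $\sigma=0$, and put
$$u=u(x)=h(x)+\sqrt\tau\le C.$$
For $x\in U_0$ write $a=\Phi(x)$, $y=x-a$, $H=H_a$, $P=P_a$ and $Q=I-P$. Let $J_a=(I-\eta H_a)^m$ for a block of the first kind, and $J_a=e^{-m\eta H_a}$ for one of the second kind.

**Lemma 1. (Expansion of a block)** *For all $x,x'\in\mathbb R^D$,*
$$\max_j|X_j(x)-\bar X_j(x)|=O(\sqrt\tau),\qquad\max_j|X_j(x)-X_j(x')|\le\big(C+O(\sqrt\tau)\big)|x-x'|.\tag{7}$$
*For $x\in U_0$ and $v\in\mathbb R^D$, the map $F=X_m$ satisfies*
$$|F(x)-a-J_ay|\le Ch(x)^{1+\gamma}+O(\sqrt\tau),\qquad\partial F(x)v=J_av+O(u^\gamma|v|).\tag{8}$$
*If $\beta>1$, there are bilinear maps $B_a$ such that*
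$$|\mathbb EF(x)-a-J_ay|\le Cu^2,\qquad|\mathbb E\,\partial F(x)v-J_av-B_a[y,v]|\le Cu^\beta|v|.\tag{9}$$
*In that case, as functions of $a\in\Gamma$ and with constant $C$, $J_a$ is Lipschitz and $B_a$ is bounded and $(\beta-1)$-Hölder.*

*Proof.* Consider the iteration (2). The maximum of its accumulated noise is $O(\sqrt\tau)$ by BDG, so Gronwall's inequality gives the first part of (7). BDG and Gronwall's inequality for moments give $\max_j|X_j(x)-X_j(x')|=O(|x-x'|)$. The martingale part of this difference therefore has maximum $O(\sqrt\tau|x-x'|)$. A path-wise use of Gronwall's inequality gives the second part of (7).

Since $\nabla L(a)=0$, we have $|\bar X_j-a|\le Ch(x)$, and hence $X_j-a=O(u)$. Put $S=I-\eta H$, so that $\|S\|\le1$. The bound $|\nabla L(z)-H(z-a)|\le M|z-a|^{1+\gamma}$ and variation of constants yield
$$|\bar X_j-a-S^jy|\le Ch(x)^{1+\gamma},\qquad|\mathbb EX_j-a-S^jy|\le Cu^{1+\gamma}.\tag{10}$$
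These prove the first parts of (8) and (9).

The derivative $v_j=\partial X_j(x)v$ solves
$$v_{j+1}=Sv_j-\eta\big(\nabla^2L(X_j)-H\big)v_j+\sqrt{\tau\eta}\,\partial\sigma(X_j)[v_j]\,\xi_{j+1}.$$
As above, $v_j=O(|v|)$. Variation of constants then gives $v_j=S^jv+O(u^\gamma|v|)$, which completes (8).

If $\beta>1$, Taylor's formula and this last estimate give
$$\big(\nabla^2L(X_j)-H\big)v_j=\nabla^3L(a)[X_j-a,S^jv]+O(u^\beta|v|).$$
Take expectations and use (10). This proves (9) with
$$B_a[y,v]=-\eta\sum_{j<m}S^{m-1-j}\,\nabla^3L(a)[S^jy,S^jv].$$
The regularity in $a$ follows from Assumption 3 and $\|(I-\eta H_a)^j-(I-\eta H_{a'})^j\|\le j\eta M|a-a'|$.

For the SDE, the same steps apply with $e^{-tH}$ in place of $S^j$ and integrals in place of sums. $\square$

**Lemma 2. (From one block to many)** *Let $X^0,X^1$ be two blocks on one probability space, coupled in any way, and put $\rho_j=X^1_j-X^0_j$. Suppose that $\eta\le\varepsilon\le1$ and*
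$$\max_j|\rho_j(x)|=O(\varepsilon u^{\beta/2})\quad(x\in\mathbb R^D),\qquad|P\,\mathbb E\rho_m(x)|\le C\varepsilon u^\beta\quad(x\in U_0).\tag{11}$$
*Concatenate independent copies of the pair to obtain two sequences $\theta^0_k,\theta^1_k$ starting at $\theta_0$. Then, for $\eta\le\eta_0$ and $T\ge1$,*
$$\Big\|\max_{k\le K_\beta(T)}|\theta_k^1-\theta_k^0|\Big\|_p\le Ce^{CT}\varepsilon .$$

*Proof.* For $s\in[0,1]$ let $F=F^s=(1-s)X^0_m+sX^1_m$. This map satisfies (8) and (9), with $J_a$ and $B_a$ replaced by the corresponding convex combinations. The matrix $J=J_a$ is a function of $H$. It is the identity on $\ker H$, and its other eigenvalues lie in $[0,e^{-\mu}]$. All constants below are uniform in $s$.

**Step 1: the height contracts.** For small $h(x)$, Taylor's formula gives
$$L(a+Jy)\le\tfrac12e^{-2\mu}y^THy+Ch(x)^{2+\gamma}\le e^{-2\mu}h(x)^2+Ch(x)^{2+\gamma}.$$
By (8) and the Lipschitz property of $h$, there are $\kappa<1$ and $0<h_1<(r/2)^{1/2}$ such that
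$$h(F(x))\le\kappa h(x)+O(\sqrt\tau)\qquad\text{if }h(x)\le h_1.\tag{12}$$
Consequently, for some $\kappa_1<1$ and the same $x$,
$$h(F(x))^\beta\le\kappa_1h(x)^\beta+O(\tau^{\beta/2}).\tag{13}$$

**Step 2: the corrector.** Let $^+$ denote the pseudo-inverse. If $\beta>1$ and $h(x)\le h_1$, define
$$\Psi(x,v)=2\big\langle v,B_a[G_a\nabla L(x),v]\big\rangle,\qquad G_a=(I-J_a)^+H_a^+ .$$
In all other cases set $\Psi=0$. The spectral gaps give $\|G_a\|\le C$, so $|\Psi|\le Ch(x)|v|^2$. Decrease $h_1$ so that $|\Psi|\le|v|^2/2$, and let
$$Z(x,v)=\varepsilon^2+|v|^2+\Psi(x,v).$$

For $\beta>1$, the map $a\mapsto G_a$ is Lipschitz on $\Gamma$. To see this, apply to each factor the identity [18]
$$H'^+-H^+=-H'^+(H'-H)H^++(H'^+)^2(H'-H)P+P'(H'-H)(H^+)^2,$$
valid for any symmetric $H,H'$ with kernel projections $P,P'$.

Fix $x$ with $h(x)\le h_1$, and fix $v$. Put
$$x'=F(x),\qquad v'=\partial F(x)v+\rho_m(x),\qquad z^2=\varepsilon^2+|v|^2.$$
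We claim that
$$Z(x',v')\le Z(x,v)+\mathfrak m+O(u^\beta z^2),\qquad\mathbb E\mathfrak m=0,\quad\mathfrak m=O(u^{\beta/2}z^2).\tag{14}$$

Let $w=v'-Jv$. Since $\gamma\ge\beta/2$, (8) and (11) give $w=O(u^{\beta/2}z)$. We also have $|Jv|^2\le|v|^2-c|Qv|^2$ and $|Jv-Pv|\le|Qv|$. With $\mathfrak m_1=2\langle Jv,w-\mathbb Ew\rangle$, it follows that
$$|v'|^2\le|v|^2-c|Qv|^2+Cu^{\beta/2}z|Qv|+2\langle Pv,\mathbb Ew\rangle+\mathfrak m_1+O(u^\beta z^2).\tag{15}$$
If $\beta\le1$, then $|P\,\mathbb Ew|\le Cu^\beta z$ by (8) and (11), and Young's inequality proves (14).

Now let $\beta>1$. By (9) and (11),
$$\langle Pv,\mathbb Ew\rangle=\langle v,B_a[y,v]\rangle+O(uz|Qv|)+O(u^\beta z^2).\tag{16}$$
We show that the change in $\Psi$ cancels the first term. To begin with,
$$\big|\Psi(x',v')-2\langle v',B_a[G_a\nabla L(x'),v']\rangle\big|\le C|x'-a|^\beta|v'|^2 .\tag{17}$$
If $h(x')\le h_1$, this follows from the regularity of $B$ and $G$, together with $|\Phi(x')-a|\le C|x'-a|$ and $|\nabla L(x')|\le M|x'-a|$. If $h(x')>h_1$, then $\Psi(x',v')=0$ and $|x'-a|\ge c$, so (17) holds as well. Its right side is $O(u^\beta z^2)$, because $x'-a=O(u)$.

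Next, $|v'-v|\le|Qv|+|w|$. Replacing $v'$ by $v$ in the inner product in (17) therefore costs $O(uz|Qv|)+O(u^{1+\beta/2}z^2)$, and $1+\beta/2\ge\beta$.

Finally, Taylor's formula and (9) give
$$\nabla L(x')-\nabla L(x)=H(J-I)y+H(x'-\mathbb Ex')+O(u^2).$$
By Proposition 1, $G_aH(J-I)y=-Qy=-y+O(u^2)$. Hence
$$\Psi(x',v')-\Psi(x,v)=-2\langle v,B_a[y,v]\rangle+\mathfrak m_2+O(uz|Qv|)+O(u^\beta z^2),\tag{18}$$
where $\mathfrak m_2=2\langle v,B_a[G_aH(x'-\mathbb Ex'),v]\rangle$ is centered and is $O(uz^2)$.

Add (15) and (18), and use (16). The terms $\langle v,B_a[y,v]\rangle$ cancel. Young's inequality, applied path-wise, absorbs the terms linear in $|Qv|$ into $-c|Qv|^2$ at a cost of $O(u^\beta z^2)$. This proves (14).

**Step 3: a Lyapunov function.** Fix $q=4p+1$. By (14), $Z(x',v')\le Z(x,v)(1+\Delta)$, where
$$\Delta\ge-1,\qquad\Delta=O(u^{\beta/2}),\qquad|\mathbb E\Delta|\le Cu^\beta.$$
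Since $(1+t)^q\le1+qt+C(t^2+|t|^q)$ for $t\ge-1$, we get
$$\mathbb E(1+\Delta)^q\le1+C_1h(x)^\beta+C_1\tau^{\beta/2}.$$
Define $V=Z^q(1+\lambda h^\beta)$ with $\lambda=2C_1/(1-\kappa_1)$. By (13),
$$\mathbb EV(x',v')\le Z(x,v)^q\Big[\big(1+C_1h(x)^\beta\big)\big(1+\lambda\kappa_1h(x)^\beta\big)+C\tau^{\beta/2}\Big].$$
Choose $0<h_0\le h_1$ with $C_1h_0^\beta\le(1-\kappa_1)/2$. For $h(x)\le h_0$, the product in the bracket is at most $1+\lambda h(x)^\beta$. Thus
$$\mathbb EV(x',v')\le(1+C\tau^{\beta/2})V(x,v)\qquad\text{if }h(x)\le h_0.\tag{19}$$

**Step 4: entering the basin.** By Assumption 2, there is an integer $n_0\le C$ such that gradient flow from $\theta_0$ has height at most $h_0/8$ from time $n_0$ on. Iterating (7) and (11) over $n_0$ blocks gives
$$\max_{k\le n_0m}|\theta^1_k-\theta^0_k|=O(\varepsilon).\tag{20}$$
By (7) and the deterministic error bound for Euler's method, both points $\theta^i_{n_0m}$ lie within $C\eta+O(\sqrt\tau)$ of the gradient flow at time $n_0m\eta$. Let $\mathcal A$ be the event that $h\le h_0/4$ on the segment joining them. For small $\eta_0$, Markov's inequality gives $\mathbb P(\mathcal A^c)\le C\tau^{4p}$.

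**Step 5: interpolation.** Let $F^s_n$ be the copy of $F^s$ for block $n$. Define
$$x^s_{n_0}=(1-s)\theta^0_{n_0m}+s\theta^1_{n_0m},\qquad x^s_{n+1}=F_n^s(x^s_n),\qquad v^s_n=\partial_sx^s_n .$$
Then $x^i_n=\theta^i_{nm}$ for $i=0,1$. By the chain rule, $(x_n^s,v_n^s)$ evolves by the map $(x,v)\mapsto(x',v')$ of Step 2.

Let $n_1=n_0+\lceil T\tau^{-\beta/2}\rceil$, so that $n_1m\ge K$. Let $\nu$ be the first $n\ge n_0$ with $\max_sh(x^s_n)>h_0$. By (19), the process $(1+C\tau^{\beta/2})^{-(n-n_0)}V(x^s_n,v^s_n)$ stopped at $\nu$ is a nonnegative supermartingale. Its maximal inequality and (20) give
$$\mathbb P\Big(\max_{n_0\le n\le\nu\wedge n_1}|v^s_n|^2>t\varepsilon^2\Big)\le Ce^{CT}t^{-q}.$$
Integrating this tail and using Minkowski's inequality, we obtain
$$\Xi:=\int_0^1\max_{n_0\le n\le\nu\wedge n_1}|v_n^s|^2\,ds,\qquad\|\Xi\|_{4p}\le Ce^{CT}\varepsilon^2.\tag{21}$$
By the Cauchy–Schwarz inequality,
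$$|x^s_n-x^{s'}_n|^2\le\Xi\,|s-s'|\qquad(n_0\le n\le\nu\wedge n_1).\tag{22}$$

**Step 6: leaving the basin is negligible.** Let $\mathcal B_s$ be the event that $h(x^s_n)>h_0/2$ for some $n\in[n_0,n_1]$. On $\mathcal A$, this requires the random term in (12) to exceed $(1-\kappa)h_0/2$ in some block. There are at most $CT/\tau$ blocks, so Markov's inequality gives $\mathbb P(\mathcal A\cap\mathcal B_s)\le CT\tau^{4p+1}$.

If $\nu\le n_1$ and $\Xi\le1/\tau$, then (22) at $n=\nu$ shows that $\mathcal B_s$ occurs for a set of $s$ of measure at least $c\tau$. Therefore
$$\mathbb P(\nu\le n_1)\le\mathbb P(\mathcal A^c)+\mathbb P(\Xi>1/\tau)+\frac1{c\tau}\int_0^1\mathbb P(\mathcal A\cap\mathcal B_s)\,ds\le Ce^{CT}\tau^{4p}.$$
The coefficients are bounded, so $\|\max_{k\le n_1m}|\theta_k^1-\theta_k^0|\|_{2p}\le CT/\tau$. By Hölder's inequality, the event $\{\nu\le n_1\}$ contributes at most $Ce^{CT}\tau\le Ce^{CT}\varepsilon$ to the desired $L^p$ norm.

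**Step 7: the steps inside the blocks.** Let $e_n=x^1_n-x^0_n$. By (7) and (11), the maximal error in block $n$ is at most $C|e_n|+\zeta_n$, where
$$\mathbb E[\zeta_n^p\mid\text{earlier blocks}]\le C\tau|e_n|^p+C\varepsilon^pu(x^1_n)^\beta .$$
Here we used $p\ge2$, $\tau\le1$ and $u\le C$. Summing the recursion (13) gives
$$\sum_{n_0\le n<n_1}\mathbb E[u(x_n^1)^\beta;\,n<\nu]\le CT.$$
By (22), $|e_n|^2\le\Xi$ for $n_0\le n\le\nu\wedge n_1$. Hence (21) yields
$$\sum_{n_0\le n<n_1}\mathbb E[\zeta_n^p;\,n<\nu]\le Ce^{CT}\varepsilon^p .$$
On $\{\nu>n_1\}$, the error between steps $n_0m$ and $n_1m$ is at most $C\sqrt\Xi+\max_n\zeta_n$. Together with (20), (21) and Step 6, this proves the lemma. $\square$

### A.3 Proof of Theorem 1: second half

It remains to verify (11) with $\varepsilon=\eta$, when $X^0$ is the SDE and $X^1$ is M-SGD-Gaussian.

*Proof.* Start both processes at $x$. For $t\le m\eta$, write $j=\lfloor t/\eta\rfloor$ and interpolate the iteration by
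$$\hat\Theta_t=\theta_j+\delta_t,\qquad\delta_t=-(t-j\eta)\nabla L(\theta_j)+\sqrt\tau\,\sigma(\theta_j)(W_t-W_{j\eta}).$$
Since $|\bar X_j-x|\le C|\nabla L(x)|\le Ch(x)$, (7) gives $\nabla L(\theta_j)=O(u)$. Thus $\delta_t=O(\eta u+\sqrt{\tau\eta})$. As $\tau\le\eta$ and $\sqrt\tau\le u$,
$$\delta_t=O(\eta)\qquad\text{and}\qquad\delta_t=O(\sqrt\eta\,u).\tag{23}$$
The error $e_t=\hat\Theta_t-\Theta_t$ satisfies
$$de_t=-\big(\nabla L(\hat\Theta_t)-\nabla L(\Theta_t)\big)dt+\sqrt\tau\big(\sigma(\hat\Theta_t)-\sigma(\Theta_t)\big)dW_t+\sum_{i=1}^4d\mathcal R^i_t,\tag{24}$$
where $\mathcal R^i_0=0$ and
$$\begin{aligned}
d\mathcal R^1_t&=-(t-j\eta)\,\nabla^2L(\theta_j)\nabla L(\theta_j)\,dt,\\
d\mathcal R^2_t&=\sqrt\tau\,\nabla^2L(\theta_j)\sigma(\theta_j)(W_t-W_{j\eta})\,dt,\\
d\mathcal R^3_t&=\big(\nabla L(\hat\Theta_t)-\nabla L(\theta_j)-\nabla^2L(\theta_j)\delta_t\big)dt,\\
d\mathcal R^4_t&=-\sqrt\tau\big(\sigma(\hat\Theta_t)-\sigma(\theta_j)\big)dW_t .
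\end{aligned}$$
We bound the supremum of each term over the block.

- The first is $O(\eta u)$.
- At grid times, $\mathcal R^2$ is a martingale with $m$ increments of size $O(\sqrt\tau\eta^{3/2})$, so its maximum is $O(\sqrt\tau\eta)$. Its largest oscillation within one step has $L^q$ norm at most $C_qm^{1/q}\sqrt\tau\eta^{3/2}\le C_q\sqrt\tau\eta$.
- The integrand of $\mathcal R^3$ is at most $M|\delta_t|^{1+\gamma}$. By (23), this term is $O(\eta u^\gamma)$, and it is $O(\eta u^2)$ when $\gamma=1$.
- The last is $O(\sqrt\tau\eta)$, by BDG and (23).

Applying BDG and Gronwall's inequality to (24) gives
$$\sup_{t\le m\eta}|e_t|=O(\eta u^\gamma).\tag{25}$$
This proves the first condition in (11), and also the second when $\beta\le1$.

Let $\beta>1$ and $x\in U_0$. Since $PH=0$, we have $\|P\nabla^2L(z)\|\le M|z-a|$ for every $z$. At each time both processes are within $O(u)$ of $a$. Using (25), we get
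$$P\big(\nabla L(\hat\Theta_t)-\nabla L(\Theta_t)\big)=O(\eta u^2),\qquad P\mathcal R^1_{m\eta}=O(\eta u^2).$$
The stochastic integrals and $\mathcal R^2_{m\eta}$ have mean zero, and $\mathcal R^3_{m\eta}=O(\eta u^2)$. Hence $|P\,\mathbb Ee_{m\eta}|\le C\eta u^2\le C\eta u^\beta$. Lemma 2 now gives Theorem 1. $\square$

### A.4 Proof of Theorem 2

*Proof.* **The losses.** Let $\varphi$ be smooth, odd and nondecreasing, with $\varphi(t)=t$ on $[-1,1]$ and $\varphi=2$ on $[2,\infty)$. Let $\psi(t)=\int_0^t\varphi$. Choose smooth functions $\chi,\vartheta:\mathbb R\to[0,1]$ such that

- $\chi=0$ on $(-\infty,3]$ and $\chi=1$ on $[4,\infty)$;
- $\vartheta=1$ on $(-\infty,1]$ and $\vartheta=0$ on $[2,\infty)$.

Put $g(s,t)=s^2t^2(s^2+t^2)^{\beta/2-1}$, with $g(0,0)=0$. For a small fixed $\alpha>0$, define
$$L(x,y,z)=\psi(y)+\psi(z)+\alpha\chi(z)\varphi(x)-\alpha\vartheta(z)\,g(\varphi(x),\varphi(y)),\qquad\ell_{1,2}=L\pm y .$$
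With $A=(1,-1)^T/\sqrt2$, we get $\sigma=(0,1,0)^T$.

The function $g$ is homogeneous of degree $2+\beta$ and smooth away from the origin. Hence Assumptions 1 and 3 hold. For $\beta=2$ it is a polynomial, so the losses are smooth with bounded derivatives.

On $[-2,2]^2$ we have $0\le g\le Ct^2$ and $|\partial_2g|\le C|t|$. For small $\alpha$ this gives $L\ge(\psi(y)+\psi(z))/2$. On $\{L<1/4\}$ we therefore have $|y|,|z|<1$, and
$$0\le L\le(y^2+z^2)/2,\qquad|\partial_yL|\ge|y|/2,\qquad\partial_zL=z.$$
So the PL inequality holds there with $\mu=1/4$.

**An initial error of order $\eta$.** While $z\ge2$, the pair $w=(x,z)$ evolves without noise, under the vector field
$$f(x,z)=-\big(\alpha\chi(z)\varphi'(x),\ 2+\alpha\chi'(z)\varphi(x)\big).$$
Its Lipschitz constant is at most $C\alpha$. Solve $\dot w=f(w)$ backwards from $(0,3)$ until $z=5$. For small $\alpha$, this takes a time $t_1\le2$ and ends at a point $(x_0,5)$ with $|x_0|\le1$. Set $\theta_0=(x_0,0,5)$. Gradient flow from $\theta_0$ converges to the origin, so Assumption 2 holds.

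Let $k_1=\lceil(t_1+1/4)/\eta\rceil$. By the trapezoid rule, the Euler error $e_k=w_k-w(k\eta)$ satisfies, for $k<k_1$,
$$e_{k+1}=e_k+\eta\big(f(w_k)-f(w(k\eta))\big)-\tfrac\eta2\big(\dot w((k+1)\eta)-\dot w(k\eta)\big)+O(\eta^3).$$
Since $|\ddot w|\le C\alpha$, Gronwall's inequality gives $|e_k|\le C(\alpha\eta+\eta^2)$. Summing the recursion then gives
$$e_{k_1}=-\tfrac\eta2\big(\dot w(k_1\eta)-\dot w(0)\big)+O(\alpha^2\eta+\eta^2),$$
with constants independent of $\alpha$. Here $\dot x(0)=-\alpha$ and $x(k_1\eta)=\dot x(k_1\eta)=0$. For small $\alpha$, and then small $\eta$, we conclude that
$$|x_{k_1}|\ge\alpha\eta/4,\qquad 2<z_{k_1}<3.$$

For $z\in[1,3]$ we have $1/2\le\partial_zL\le3$, and for $z\in[0,1]$ we have $\partial_zL=z$. So $z$ keeps decreasing in both processes, and $z_k\in[0,1]$ for $k\ge k_2:=k_1+\lceil4/\eta\rceil$. For $z\le3$ we have $|\partial_xL|\le C|x|$. Thus the first coordinate of $\Theta_t$ is exactly zero for all $t\ge t_1$. Under any coupling, it therefore suffices to bound $\mathbb E|x_K|$ from below.

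**Amplification.** A calculation gives
$$\partial_1g(s,t)=st^2(2t^2+\beta s^2)(s^2+t^2)^{\beta/2-2}.$$
In particular $s\,\partial_1g\ge0$, so $|x_k|$ is nondecreasing for $k\ge k_1$. Moreover, $|\partial_1g|\ge|s||t|^\beta/2$ when $|s|\le|t|$, and for all $s,t$ when $\beta=2$. Consequently, for $k\ge k_2$,
$$|y_k|>\sqrt\tau/4\ \text{ and }\ |x_k|\le R_\beta/4\quad\Longrightarrow\quad|x_{k+1}|\ge(1+c\eta\tau^{\beta/2})|x_k|.\tag{26}$$

We show that the first condition holds often. The variable $\tilde y_k=y_k/\sqrt\tau$ obeys
$$\tilde y_{k+1}=(1-\eta\lambda_k)\tilde y_k+\sqrt\eta\,\xi_{k+1},$$
where $\lambda_k\in[0,3]$ is a function of $\theta_k$. Let $\omega(t)=1-e^{-t^2}$. By Taylor's formula, the conditional mean of $\omega(\tilde y_{k+1})-\omega(\tilde y_k)$ is always at least $-C\eta$. On $[-\frac14,\frac14]$ we have $\omega''/2\ge0.8$ and $|\omega'|\le\frac12$. So for $|\tilde y_k|\le\frac14$ and small $\eta$, this conditional mean is at least
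$$0.8\eta-\tfrac38\eta-C\eta^{3/2}\ge\eta/3.$$

Let $n=K-k_2$, and let $\mathcal N$ count the $k\in[k_2,K)$ with $|\tilde y_k|>\frac14$. Since $0\le\omega\le1$, summing gives
$$1\ge\tfrac\eta3(n-\mathbb E\mathcal N)-C\eta\,\mathbb E\mathcal N .$$
For large $T_0$ we have $n\eta\ge6$ and $n\eta\tau^{\beta/2}\ge T/2$. Hence $\mathbb E\mathcal N\ge c_1n$ for some $c_1>0$. As $\mathcal N\le n$, the event $\{\mathcal N\ge c_1n/2\}$ has probability at least $c_1/2$. On this event, (26) and monotonicity give
$$|x_K|\ge\tfrac14\min\{\alpha\eta e^{cT},R_\beta\}.$$
This proves (5). $\square$

**Remark.** Take $g(s,t)=s^2$ instead. The losses are then smooth and satisfy Assumptions 1 and 3, but gradient flow converges to a saddle. The initial error is unchanged, and $x_{k+1}=(1+2\alpha\eta)x_k$ for $k\ge k_2$ while $|x_k|\le1$. The error at step $k\ge k_2$ is thus at least $c\min\{\eta e^{ck\eta},1\}$. So without Assumption 2, order one can fail as soon as $k\eta\to\infty$.

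### A.5 Proof of Theorem 3

We use the following case of Zaitsev's multidimensional Komlós–Major–Tusnády theorem [20]. Let $m\ge2$, and let $\xi_1,\dots,\xi_m$ be i.i.d. bounded centered vectors with identity covariance. They can be coupled with i.i.d. standard Gaussian vectors $\xi'_1,\dots,\xi'_m$ so that
$$\Delta_m=\max_{j\le m}\Big|\sum_{i\le j}(\xi_i-\xi'_i)\Big|\quad\text{satisfies}\quad\mathbb Ee^{c\Delta_m}\le m^C,$$
with $c,C>0$ independent of $m$. In particular, $\Delta_m=O(\log(1/\eta))$.

*Proof.* Let $X^1$ and $X^0$ be the blocks (2) driven by $\xi$ and $\xi'$. They share the same noiseless path $\bar X$, and
$$\rho_j=-\eta\sum_{i<j}\big(\nabla L(X^1_i)-\nabla L(X^0_i)\big)+\sqrt{\tau\eta}\sum_{i<j}\sigma(\bar X_i)(\xi_{i+1}-\xi'_{i+1})+\mathcal M^1_j-\mathcal M^0_j .\tag{27}$$
Here $\mathcal M^1_j=\sqrt{\tau\eta}\sum_{i<j}(\sigma(X^1_i)-\sigma(\bar X_i))\xi_{i+1}$, and $\mathcal M^0$ is defined likewise from $X^0$ and $\xi'$. Each is a martingale in its own filtration, with maximum $O(\tau)$ by (7) and BDG.

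The sequence $\sigma(\bar X_i)$ is bounded and has total variation at most $C$. Summation by parts therefore bounds the second term of (27) by $C\eta\Delta_m$. Gronwall's inequality, applied path-wise, gives
$$\max_j|\rho_j|=O(\eta\log(1/\eta)).$$

Only the first term of (27) has nonzero mean. For $x\in U_0$, the bound $\|P\nabla^2L(z)\|\le M|z-a|^\gamma$ then gives
$$|P\,\mathbb E\rho_m|\le Cu^\gamma\eta\log(1/\eta).$$
Since $u\ge c\sqrt\eta$ and $\gamma\ge\beta/2$, condition (11) holds with $\varepsilon=\eta^{1-\beta/4}\log(1/\eta)$.

Lemma 2 thus couples the iteration with M-SGD-Gaussian at the claimed accuracy. Complete the Gaussian increments to a Brownian motion using independent Brownian bridges, and apply Theorem 1. $\square$

### A.6 Proof of Corollary 1

*Proof.* Constants may now depend on $T$ and on the losses. Take $\tilde W_s=\sqrt\tau W_{s/\tau}$ in (6). By Theorem 3, it suffices to compare $\Theta_t$ with $Y_{\tau t}$. We follow Katzenberger's idea [9] of applying Itô's formula to $\Phi(\Theta_t)$.

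Let $\zeta_n$ be the maximal distance on $[n,n+1]$ between $\Theta$ and the gradient flow restarted from $\Theta_n$. The BDG constant for continuous martingales is $O(\sqrt q)$, so $\|\zeta_n\|_q\le C\sqrt{q\tau}$. Taking $q$ of order $\log(1/\tau)$ gives
$$\zeta_*:=\max_{n\le T/\tau}\zeta_n=O\big(\sqrt{\tau\log(1/\tau)}\big).$$
For fixed $c>0$, the event $\mathcal G=\{\zeta_*\le c\}$ therefore fails with probability smaller than any power of $\tau$.

Fix an integer $t_1\ge t_0+1$ and take $c$ small. Proposition 1 and induction show that, on $\mathcal G$, the process stays in $U_0$ during $[t_1,T/\tau]$ and satisfies
$$h(\Theta_{n+t})\le e^{-\mu t}h(\Theta_n)+C\zeta_n\qquad(t_1\le n\le T/\tau,\ 0\le t\le1).$$
Consequently, for $t\le T/\tau$,
$$\|h(\Theta_t)\|_p\le C(e^{-\mu t}+\sqrt\tau),\qquad\Big\|\sup_{\mu^{-1}\log(1/\tau)\le t\le T/\tau}h(\Theta_t)\Big\|_p\le C\sqrt{\tau\log(1/\tau)}.\tag{28}$$

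Let $\tilde\Phi$ be smooth, compactly supported and equal to $\Phi$ on $U_0$. The functions $f_1=\partial\tilde\Phi\,\sigma$ and $f_2=\frac12\partial^2\tilde\Phi[\sigma\sigma^T]$ are bounded and Lipschitz. Hence $|f_i(x)-f_i(\tilde\Phi(x))|\le Ch(x)$ for all $x$. For $\Pi_t=\tilde\Phi(\Theta_t)$, Itô's formula gives
$$d\Pi_t=\sqrt\tau f_1(\Theta_t)\,dW_t+\tau f_2(\Theta_t)\,dt-\partial\tilde\Phi(\Theta_t)\nabla L(\Theta_t)\,dt .$$
The last integrand is bounded. It vanishes on $U_0$, since $\Phi$ is constant along gradient flow. Its contribution over $[t_1,T/\tau]$ is therefore $O(\tau)$. Also $\Pi_{t_1}-Y_{\tau t_1}=O(\sqrt\tau)$.

By BDG, the function $E(t)=\|\sup_{t_1\le s\le t}|\Pi_s-Y_{\tau s}|\|_p^2$ satisfies
$$E(t)\le C\tau+C\tau\int_{t_1}^t\big(E(s)+\|h(\Theta_s)\|_p^2\big)\,ds .$$
By (28) and Gronwall's inequality, $E(T/\tau)\le C\tau$. On $\mathcal G$ we have $|\Theta_t-\Pi_t|\le Ch(\Theta_t)$ for $t_1\le t\le T/\tau$. The complement of $\mathcal G$ is negligible, because all the suprema involved are $O(1/\tau)$. The second bound in (28) now gives the claimed estimate.

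For optimality, take $D=1$, $\ell_{1,2}(\theta)=\psi(\theta)\pm\theta$ and $\theta_0=0$, with $\psi$ and $A$ as in Section A.4. Then $Y\equiv0$, while
$$\mathbb E\theta_{k+1}^2\ge(1-2\eta)^2\,\mathbb E\theta_k^2+\tau\eta.$$
Hence $\mathbb E\theta_k^2\ge c\eta/b$ for all $k\ge1/\eta$. $\square$
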